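# Shrink and Regrow: Private Release from Logarithmically Many Simple Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturb-and-project releases a point $A$ of a convex set $\mathcal S\subseteq\mathbb R^n$ by adding Gaussian noise of scale $\sigma$ and projecting onto $\mathcal S$. Its squared error is $O(\sigma\,\mathcal G(\mathcal S))$, where $\mathcal G$ is the Gaussian complexity. Often $\mathcal S$ is an intersection of simple sets, and we can project only onto those. We ask how many simple projections are needed to reach this error, given that we need not compute the projection itself.

Plain averaged projections never reach it: even when they converge at a constant rate, they can be as inaccurate as the Gaussian mechanism. A small change repairs them. Shrink the noisy input by a factor of about $n$, and let it grow back slightly in each round. Under a symmetry condition, $O(\log n)$ rounds then give error $O(\sigma\,\mathcal G(\mathcal S)\log n)$, where known guarantees require up to $\sqrt n$ rounds. Without symmetry, every post-processing of the noisy input may need $n^{\Omega(1)}$ projections. However, all but polylogarithmically many of them can be made before the data arrive.

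## 1 Introduction

A common way to improve the Gaussian mechanism is to project its output onto a convex set known to contain the true answer [NTZ13]. The squared error then drops from $\sigma^2n$ to $O(\sigma\,\mathcal G(\mathcal S))$. Cohen-Addad, d'Orsi, Epasto, Mirrokni and Zhong [CDEMZ24] used this framework to release cosine similarities and $k$-way marginals.

The expensive step is the projection. For practical use, [CDEMZ24] propose writing $\mathcal S=\mathcal S_1\cap\dots\cap\mathcal S_q$ and repeatedly averaging the projections onto the $\mathcal S_\ell$. These are operations such as clipping entries or removing negative eigenvalues. Their Corollary 5.3 states that logarithmically many rounds retain the error bound.

The argument takes the limit of the iteration to be the projection onto $\mathcal S$. This holds for affine sets, but in general the limit is only some point of $\mathcal S$, and we show that the error bound fails as well. (Their main theorems use exact projections and are unaffected.) Methods that do converge to the projection are known, but they converge sublinearly.

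The projection, however, is only a means of estimating $A$. This leaves the question:

*Can logarithmically many simple projections denoise as well as the exact projection?*

**Our Contribution.** We show that the answer depends on symmetry. For families with a center of symmetry, in a weak sense that covers correlation matrices, the answer is yes up to a logarithmic factor. The algorithm differs from plain averaging only by scalar multiplications. For general families the answer is no, for every post-processing of the noisy input. It becomes yes again, with polylogarithmically many rounds, after a preprocessing step that sees no data.

## 2 Results

Throughout, $\mathcal S_1,\dots,\mathcal S_q\subseteq\mathbb R^n$ are closed convex sets with nonempty compact intersection $\mathcal S$, and $n,q\ge2$. A *round* consists of one projection onto each $\mathcal S_\ell$. Inputs at Euclidean distance at most $\Delta$ are adjacent. For $\varepsilon,\delta\in(0,1]$ we put
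$$\sigma:=\frac{\Delta\sqrt{2\log(2/\delta)}}{\varepsilon},\qquad \mathbf Y:=A+\sigma\mathbf W,\qquad \mathbf W\sim N(0,\mathrm{Id}_n).$$
All our algorithms see $A$ only through $\mathbf Y$, so they are $(\varepsilon,\delta)$-differentially private.

**Definition 2.1.** For $\kappa>1$, the family is *$\kappa$-regular* if, for all $X\in\mathbb R^n$,
$$\operatorname{dist}(X,\mathcal S)^2\le\frac{\kappa^2}{q}\sum_{\ell}\operatorname{dist}(X,\mathcal S_\ell)^2 .$$
It is *balanced* if some group of orthogonal maps permutes the sets $\mathcal S_\ell$ and has no nonzero fixed vector.

Regularity is the standard condition for linear convergence. One has $\kappa=O(1)$ exactly when each round of averaging reduces the distance to $\mathcal S$ by a constant factor (Fact B.2). Families of centrally symmetric sets are balanced. So is a natural description of correlation matrices, centered at the identity (Section 6).

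**Balanced families.** Our main result is the following.

**Theorem 2.2.** *Let the family be $\kappa$-regular and balanced. For every $A\in\mathcal S$, Algorithm 1 with $\lceil\kappa^2\log n\rceil$ rounds returns $\hat{\mathbf X}$ satisfying*
$$\mathbb E\|\hat{\mathbf X}-A\|^2\le\pi(1+\log n)\cdot\sigma\,\mathcal G(\mathcal S)+\sigma^2 .$$

The term $\sigma^2$ is harmless. If $\sigma\ge\mathcal G(\mathcal S)$, then every point of $\mathcal S$ already has error at most $\operatorname{diam}(\mathcal S)^2\le2\pi\sigma\,\mathcal G(\mathcal S)$.

We can also trade rounds against error, and make the dependence on $\kappa$ nearly linear.

**Theorem 2.3.** *In the setting of Theorem 2.2, for every integer $1\le J\le\lceil\log_2n\rceil$, there is an algorithm with error $O(J\sigma\,\mathcal G(\mathcal S)+\sigma^2)$ that uses $O(J\kappa\,n^{1/(2J)}\log(\kappa n))$ rounds.*

For comparison, the best general guarantees we know for computing $\Pi_{\mathcal S}(\mathbf Y)$ give distance of order $\kappa\sigma\sqrt n/t$ after $t$ rounds, for fixed $q$ [BT14, KBB18]. They reach error $O(\sigma\,\mathcal G(\mathcal S))$ after about $\kappa\sqrt{\sigma n/\mathcal G(\mathcal S)}$ rounds, which can be as large as $\kappa\sqrt n$. Theorem 2.3 reaches the same error in $\tilde O(\kappa n^{\gamma})$ rounds for every fixed $\gamma>0$.

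**Plain averaging.** Without rescaling, no number of rounds is enough.

**Theorem 2.4.** *There is a balanced $\sqrt2$-regular pair of sets with $\mathcal G(\mathcal S)\le\sqrt n$, and a point $A\in\mathcal S$, with the following property. For all $\sigma\le1/10$, averaged projections started at $\mathbf Y$ have expected squared error at least $\sigma^2n/128$ after any number of rounds. The same lower bound holds for the practical cosine similarity iteration of [CDEMZ24], with $n$ the number of matrix entries.*

**Families without symmetry.** Balance cannot be dropped from Theorem 2.2, even if the algorithm is changed.

**Theorem 2.5.** *Let $n$ be large, $s=\lfloor(n/2)^{1/10}\rfloor$ and $\sigma=1/s$. Consider any randomized algorithm that receives $\mathbf Y$ and accesses the sets through at most $s$ projection queries. There is an $18$-regular pair of sets with $0\in\mathcal S$ and $\mathcal G(\mathcal S)\le22$, and a point $A\in\mathcal S$, on which its expected squared error is at least $1/3$.*

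On these instances the exact projection has error $O(n^{-1/10})$. The next result shows that the polynomial cost can be paid in advance.

**Theorem 2.6.** *Let the family be $\kappa$-regular, and let $\mathcal S$ lie within distance $\sigma n^{O(1)}$ of the origin. A randomized procedure that does not see $A$ computes, in $\kappa^2n^{O(1)}$ rounds, a hint consisting of $O(\log n)$ vectors. Given the hint, any $A\in\mathcal S$ can be released in $O(\kappa\log^2(\kappa n))$ rounds with error $O(\sigma\,\mathcal G(\mathcal S)\log n+\sigma^2)$, in expectation over the hint and the noise.*

Our upper bounds concern inputs $A\in\mathcal S$, as in the applications of [CDEMZ24]. We do not know whether the factor $\log n$ in the error can be removed with polylogarithmically many rounds.

## 3 Related work

**Projection mechanisms.** The mechanism and its analysis by Gaussian complexity go back to [NTZ13]. Convex relaxations and Frank–Wolfe implementations were studied in [DNT15]. The averaged iteration of [CDEMZ24] has since also been used to release similarity scores [RR26]. Bias caused by projecting private statistics is studied in [ZVF21].

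**Projecting onto an intersection.** Linear convergence of projection methods to a feasible point is surveyed in [BB96], and our Definition 5.1 is a variant of the attracting maps considered there. Dykstra's correction makes the limit the nearest point [BD86]. Accelerated dual and primal-dual methods appear in [BT14, KBB18].

The chain of hidden directions in Theorem 2.5 follows the lower bounds of Woodworth and Srebro [WS16]. Those bounds concern optimization. They do not rule out denoising a feasible point, which needs an additional construction.

**Statistical versus optimization accuracy.** Kur, Putterman and Rakhlin [KPR23] showed that Lipschitz estimators over a convex class have variance of at most minimax order, so that only their bias can be suboptimal. Lemma 5.3 is a version of this observation, and the problem we solve is to control the bias. They also find points of small bias by a fixed-point argument, which is related to our choice of center in Theorem 2.6.

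Fast convergence to statistical accuracy is known for regression under restricted curvature or random designs [ANW12, ORS15]. These methods project onto the whole constraint set at each step. Our rescaling is a form of continuation, as used for the Lasso in [XZ13].

## Organization

Section 4 describes the algorithm and the main ideas. Section 5 proves a general guarantee and derives Theorems 2.2 and 2.3. Section 6 proves Theorem 2.4 and treats cosine similarities. Theorems 2.5 and 2.6 are proved in Appendix A, and standard facts are collected in Appendix B.

## Notation

Random vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{Var}(\mathbf X):=\mathbb E\|\mathbf X-\mathbb E\mathbf X\|^2$. A map is nonexpansive if it is $1$-Lipschitz.

**Sets and projections.** We write $\Pi_{\mathcal K}$ for the projection onto $\mathcal K$, and $\mathcal G(\mathcal K):=\mathbb E\sup_{X\in\mathcal K}\langle X,\mathbf W\rangle$. We put
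$$f(X):=\frac1{2q}\sum_\ell\operatorname{dist}(X,\mathcal S_\ell)^2,\qquad P(X):=\frac1q\sum_\ell\Pi_{\mathcal S_\ell}(X)=X-\nabla f(X).$$
The function $f$ is convex and its gradient is $1$-Lipschitz.

## 4 Techniques

**Why plain averaging fails.** Iterating $P$ gives a nonexpansive map whose output is close to $\mathcal S$. Any such map has variance $O(\sigma\,\mathcal G(\mathcal S))$, so the trouble is bias. While removing noise, the projections also remove part of the signal, and nothing puts it back.

The loss is limited by the squared norm that is removed. Indeed, the inequality $\|P(X)-A\|\le\|X-A\|$ says that
$$2\langle X-P(X),A\rangle\le\|X\|^2-\|P(X)\|^2 .$$
Starting from $\mathbf Y$, the right-hand sides can add up to $\sigma^2n$.

**Shrinking and regrowing.** Suppose we start from $\lambda\mathbf Y$ instead. The correlation of the signal with $A$ scales as $\lambda$, while the squared norm of the noise scales as $\lambda^2$. Removing noise is therefore cheap when $\lambda$ is small.

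At a fixed small scale, the projections stop acting once the noise fits inside $\mathcal S$. At that point the variance is $O(\lambda\sigma\,\mathcal G(\mathcal S))$. Doubling $\lambda$ pushes part of the noise out again, and removing it costs $O(\sigma\,\mathcal G(\mathcal S))$ in the original units. After $\log_2 n$ doublings we are back at full scale. Algorithm 1 does this gradually.

> **Algorithm 1: Shrink-and-regrow**
>
> **Input:** $\varepsilon,\delta,\Delta,\kappa,t$, a vector $A$, and sets $\mathcal S_1,\dots,\mathcal S_q$.
>
> 1. Let $\beta=\kappa^{-2}$ and $\mathbf X_0=(1-\beta)^t(A+\sigma\mathbf W)$.
> 2. For $i=1,\dots,t$, let $\mathbf X_i=P\big(\mathbf X_{i-1}/(1-\beta)\big)$.
>
> **Return:** $\hat{\mathbf X}=\mathbf X_t$.

Setting $\beta=0$ gives the algorithm of [CDEMZ24].

**The role of symmetry.** Projections can turn pure noise into a deterministic drift, which the later rescalings would amplify. In a balanced family the drift is zero. In general we can subtract it, at the price of an error term that is linear in $A$. Online gradient ascent finds a distribution over centers for which this term is small for every $A\in\mathcal S$. This gives Theorem 2.6.

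For Theorem 2.5 we let $\mathcal S$ be a thin neighborhood of a hidden segment. At the points that the algorithm can reach, $\mathcal S$ appears to widen fast enough to conceal the segment. The widening stops only at the end of a long chain of hidden directions, and each query reveals at most one of them.

## 5 Guarantees of the shrink-and-regrow paradigm

We analyze the iteration for a general class of maps. Let $\mathcal K\supseteq\mathcal S$ be a compact convex set, which is used only in the analysis.

**Definition 5.1.** For $\beta\in(0,1)$, a nonexpansive map $T:\mathbb R^n\to\mathbb R^n$ is *$\beta$-attracting* if, for all $X\in\mathbb R^n$ and $A\in\mathcal S$,
$$\|T(X)-A\|^2\le\|X-A\|^2-\beta\operatorname{dist}(X,\mathcal K)^2 .$$

Such a map fixes every point of $\mathcal S$.

**Theorem 5.2 (Guarantees of shrink-and-regrow).** *Let $T$ be $\beta$-attracting. Suppose it commutes with a group of orthogonal maps that has no nonzero fixed vector. Let $\mathbf X_0=(1-\beta)^t\mathbf Y$ and $\mathbf X_i=T(\mathbf X_{i-1}/(1-\beta))$. Then, for every $A\in\mathcal S$,*
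$$\mathbb E\|\mathbf X_t-A\|^2\le\pi\beta t\cdot\sigma\,\mathcal G(\mathcal K)+(1-\beta)^t\sigma^2n .$$

The first ingredient says that a Lipschitz function of the noise with large variance must be far from $\mathcal K$.

**Lemma 5.3 (Variance and distance).** *If $\mathbf Z$ is an $L$-Lipschitz function of $\mathbf W$, then*
$$\operatorname{Var}(\mathbf Z)\le\pi L\,\mathcal G(\mathcal K)+\mathbb E\operatorname{dist}(\mathbf Z,\mathcal K)^2 .$$

*Proof.* Let $\boldsymbol\xi=\mathbf Z-\mathbb E\mathbf Z$. Then
$$\operatorname{Var}(\mathbf Z)=\mathbb E\langle\boldsymbol\xi,\Pi_{\mathcal K}(\mathbf Z)\rangle+\mathbb E\langle\boldsymbol\xi,\mathbf Z-\Pi_{\mathcal K}(\mathbf Z)\rangle .$$
The first term is at most $\frac\pi2L\,\mathcal G(\mathcal K)$ by the Maurey–Pisier inequality (Fact B.1). The second is at most $\frac12\operatorname{Var}(\mathbf Z)+\frac12\mathbb E\operatorname{dist}(\mathbf Z,\mathcal K)^2$. Rearranging gives the claim. ∎

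At scale $\lambda$ the ideal iterate is $\lambda A$, whose squared distance from $A$ is $(1-\lambda)^2\|A\|^2$. We track the excess over this value, divided by $\lambda$:
$$\Psi(\mathbf X,\lambda):=\frac{\mathbb E\|\mathbf X-A\|^2-(1-\lambda)^2\|A\|^2}{\lambda}=\frac{\mathbb E\|\mathbf X\|^2}{\lambda}-\frac{2\langle\mathbb E\mathbf X,A\rangle}{\lambda}+(2-\lambda)\|A\|^2. \tag{1}$$
In particular, $\Psi(\lambda\mathbf Y,\lambda)=\lambda\sigma^2n$ and $\Psi(\mathbf X,1)=\mathbb E\|\mathbf X-A\|^2$.

**Lemma 5.4 (One step).** *Let $T$ be $\beta$-attracting and $A\in\mathcal S$. Let $\mathbf X$ be a $\lambda\sigma$-Lipschitz function of $\mathbf W$ with $\|\mathbb E\mathbf X\|\le\lambda\|A\|$. Put $\mathbf Z=\mathbf X/(1-\beta)$ and $\lambda'=\lambda/(1-\beta)$. Then*
$$\Psi(T(\mathbf Z),\lambda')\le\Psi(\mathbf X,\lambda)+\pi\beta\sigma\,\mathcal G(\mathcal K).$$

*Proof.* Rescaling leaves the middle term on the right of (1) unchanged. Moreover, $\mathbb E\|\mathbf X\|^2/\lambda=(1-\beta)\mathbb E\|\mathbf Z\|^2/\lambda'$ and $\lambda'-\lambda=\beta\lambda'$. Since $\|\mathbb E\mathbf Z\|\le\lambda'\|A\|$,
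$$\Psi(\mathbf Z,\lambda')-\Psi(\mathbf X,\lambda)=\frac{\beta}{\lambda'}\Big(\mathbb E\|\mathbf Z\|^2-\lambda'^2\|A\|^2\Big)\le\frac\beta{\lambda'}\operatorname{Var}(\mathbf Z).$$
By Definition 5.1, and Lemma 5.3 with $L=\lambda'\sigma$,
$$\Psi(T(\mathbf Z),\lambda')-\Psi(\mathbf Z,\lambda')\le-\frac\beta{\lambda'}\mathbb E\operatorname{dist}(\mathbf Z,\mathcal K)^2\le-\frac\beta{\lambda'}\operatorname{Var}(\mathbf Z)+\pi\beta\sigma\,\mathcal G(\mathcal K).$$
When we add the two inequalities, the variances cancel. ∎

*Proof of Theorem 5.2.* Let $\lambda_i=(1-\beta)^{t-i}$ and write $\mathbf X_i=\Phi_i(\mathbf Y)$. The map $\Phi_i$ is $\lambda_i$-Lipschitz and commutes with the group. The law of $\mathbf W$ is invariant under the group, so $\mathbb E\Phi_i(\sigma\mathbf W)$ is a fixed vector and hence zero. Therefore
$$\|\mathbb E\mathbf X_i\|=\big\|\mathbb E[\Phi_i(A+\sigma\mathbf W)-\Phi_i(\sigma\mathbf W)]\big\|\le\lambda_i\|A\|. \tag{2}$$
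Thus Lemma 5.4 applies at every step, and
$$\mathbb E\|\mathbf X_t-A\|^2=\Psi(\mathbf X_t,1)\le\lambda_0\sigma^2n+\pi\beta t\sigma\,\mathcal G(\mathcal K).\qquad∎$$

### 5.1 Attracting maps from simple projections

For $\tau>0$, let $T_\tau(X):=\arg\min_Z\ \tau f(Z)+\frac12\|Z-X\|^2$.

**Lemma 5.5.** *Suppose $\operatorname{dist}(X,\mathcal K)^2\le2\kappa^2f(X)$ for all $X$.*

1. *The map $P$ is $\kappa^{-2}$-attracting.*
2. *For $M>1$ and $\tau=\kappa^2(M-1)$, the map $T_\tau$ is $(1-1/M)$-attracting.*

*Both maps commute with every orthogonal map that permutes the sets.*

*Proof.* Averages of projections and proximal maps are nonexpansive. The last claim holds because such an orthogonal map preserves $f$.

For part 1, average the inequalities $\|\Pi_{\mathcal S_\ell}(X)-A\|^2\le\|X-A\|^2-\operatorname{dist}(X,\mathcal S_\ell)^2$. By convexity, $\|P(X)-A\|^2\le\|X-A\|^2-2f(X)$.

For part 2, let $Z=T_\tau(X)$, so that $X-Z=\tau\nabla f(Z)$. Since $f$ is convex and $f(A)=0$,
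$$\|X-A\|^2-\|Z-A\|^2=\|X-Z\|^2+2\tau\langle\nabla f(Z),Z-A\rangle\ge\|X-Z\|^2+2\tau f(Z). \tag{3}$$
The right-hand side is at least $\|X-Z\|^2+(M-1)\operatorname{dist}(Z,\mathcal K)^2$. By Cauchy–Schwarz, this is at least
$$(1-1/M)\big(\|X-Z\|+\operatorname{dist}(Z,\mathcal K)\big)^2\ge(1-1/M)\operatorname{dist}(X,\mathcal K)^2.\qquad∎$$

*Proof of Theorem 2.2.* Apply Theorem 5.2 with $\mathcal K=\mathcal S$, $T=P$ and $\beta=\kappa^{-2}$. For $t=\lceil\kappa^2\log n\rceil$ we have $\beta t\le1+\log n$ and $(1-\beta)^t\le1/n$. ∎

*Proof of Theorem 2.3.* Take $M=n^{1/J}$, $\tau=\kappa^2(M-1)$, $T=T_\tau$ and $t=J$. If $T$ is evaluated exactly, Theorem 5.2 gives error at most $\pi J\sigma\,\mathcal G(\mathcal S)+\sigma^2$.

By Fact B.3, $O(\kappa\sqrt M\log(\kappa n))$ rounds compute $T(X)$ to within $\xi\|X-T(X)\|$, where $\xi=1/(2Jn)$. It remains to bound the effect of this approximation.

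The point of $\mathcal S$ of least norm is fixed by the group, so $0\in\mathcal S$. Hence $\lambda_iA\in\mathcal S$, where $\lambda_i=M^{i-J}$. By (3) we have $\|X-T(X)\|\le\|X-\lambda_iA\|$. By induction, the exact iterates satisfy $\|\mathbf X_i-\lambda_iA\|\le\lambda_i\sigma\|\mathbf W\|$. The distance $e_i$ between the computed and the exact iterate therefore obeys
$$e_i\le(1+\xi)Me_{i-1}+\xi\lambda_i\sigma\|\mathbf W\|.$$
It follows that $e_J\le((1+\xi)^J-1)\sigma\|\mathbf W\|\le\sigma\|\mathbf W\|/n$, and so $\mathbb Ee_J^2\le\sigma^2$. ∎

The choice $\mathcal K=\mathcal S_\ell$ always satisfies the hypothesis of Lemma 5.5 with $\kappa^2=q$. This gives a guarantee that needs no regularity.

**Corollary 5.6.** *For a balanced family of compact sets and $A\in\mathcal S$, Algorithm 1 with $\kappa^2=q$ and $t=\lceil q\log n\rceil$ has error at most $\pi(1+\log n)\,\sigma\min_\ell\mathcal G(\mathcal S_\ell)+\sigma^2$.*

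**Remark 5.7 (Feasibility).** The output of Algorithm 1 need not lie in $\mathcal S$. Further rounds of plain averaging converge to a point of $\mathcal S$ and never increase the distance to $A$.

## 6 Plain averaging and cosine similarity release

Clipping alone is enough to bias plain averaging.

**Lemma 6.1.** *Let $A\in\{0,b\}^n$ have at least $n/2$ entries equal to $b>0$. Let $\mathcal S_2=\prod_i[-A_i,A_i]$, and let $\mathcal S_1$ be any closed convex set containing $0$ and $A$. Then, for all $\sigma\le b/10$ and $t\ge0$,*
$$\mathbb E\|P^t(\mathbf Y)-A\|^2\ge\sigma^2n/128 .$$

*Proof.* The case $t=0$ is immediate. By scaling we may assume $b=1$. Since $0\in\mathcal S_1$,
$$\mathbb E\|\Pi_{\mathcal S_1}(\mathbf Y)\|^2\le\mathbb E\|\mathbf Y\|^2\le(1+2\sigma^2)\|A\|^2 .$$
Clipping $1+\sigma g$ to $[-1,1]$ gives a number whose square is at most $(1-\sigma\max(-g,0))^2$. Hence
$$\mathbb E\|\Pi_{\mathcal S_2}(\mathbf Y)\|^2\le\Big(1-\frac{2\sigma}{\sqrt{2\pi}}+\frac{\sigma^2}2\Big)\|A\|^2 .$$
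Averaging the two bounds and using $\sigma\le1/10$ gives $\mathbb E\|P(\mathbf Y)\|^2\le(1-\sigma/4)\|A\|^2$.

The map $P$ is nonexpansive and fixes $0$, so later rounds cannot increase the norm. By the triangle inequality in $L^2$,
$$\big(\mathbb E\|P^t(\mathbf Y)-A\|^2\big)^{1/2}\ge\big(1-\sqrt{1-\sigma/4}\big)\|A\|\ge\frac\sigma8\sqrt{n/2}.\qquad∎$$

*Proof of Theorem 2.4.* Let $A$ be the all-ones vector, $\mathcal S_1$ the segment $[-2A,2A]$, and $\mathcal S_2=[-1,1]^n$. Both sets are centrally symmetric, and $\mathcal S=[-A,A]$ has Gaussian complexity at most $\sqrt n$. For $X=aA+w$ with $w\perp A$,
$$\operatorname{dist}(X,\mathcal S)^2=\|w\|^2+n(|a|-1)_+^2\le\operatorname{dist}(X,\mathcal S_1)^2+\operatorname{dist}(X,\mathcal S_2)^2 .$$
So the pair is $\sqrt2$-regular, and Lemma 6.1 gives the bound.

In the cosine similarity iteration of [CDEMZ24], $\mathcal S_2$ is the set of matrices with entries in $[-1,1]$. The set $\mathcal S_1$ is the positive semidefinite cone, a Frobenius ball, or their intersection. In each case Lemma 6.1 applies to the all-ones matrix, which is the Gram matrix of identical unit vectors. ∎

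For $N$ vectors, that iteration can thus have error $\Omega(\sigma^2N^2)$, whereas the exact projection has error $O(\sigma N^{3/2})$.

**Remark 6.2 (Algorithm 1 for cosine similarities).** Work in the space of symmetric $N\times N$ matrices of trace zero. Let $A=VV^{\mathsf T}-\mathrm{Id}$, where $V$ has unit rows, and take
$$\mathcal S_1=\{X:\mathrm{Id}+X\succeq0\},\qquad\mathcal S_2=\{X:X_{ii}=0,\ |X_{ij}|\le1\}.$$
Conjugation by signed permutation matrices shows that this pair is balanced. Also, $\mathcal G(\mathcal S_1)=N\,\mathbb E\lambda_{\max}(\mathbf W)\le2N^{3/2}$. By Corollary 5.6, $O(\log N)$ rounds, each consisting of one eigendecomposition and one clipping, give error $O(\sigma N^{3/2}\log N+\sigma^2)$. Plain averaging on the same pair is still subject to Lemma 6.1, with $b=\sqrt2$.

In this example, projecting onto $\mathcal S_1$ alone would also denoise. Theorem 2.2 applies even when every $\mathcal S_\ell$ has infinite Gaussian complexity.

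## A Families without symmetry

### A.1 The lower bound

Let $s$ and $\sigma=1/s$ be as in Theorem 2.5. Set
$$d=s^5,\qquad m=n-2sd\ge s^{10},\qquad\eta=s^{-2},\qquad\mu=\frac{3s}{\sqrt m},\qquad\zeta=\mu\sqrt s\le3s^{-7/2}.$$
Write points of $\mathbb R^n$ as $X=(y,z)$, with $y\in\mathbb R^m$ and $z=(z_1,z_1',\dots,z_s,z_s')\in(\mathbb R^d)^{2s}$.

An instance is given by a vector $v\in\mathbb R^m$ and unit vectors $u_1,u_1',\dots,u_s,u_s'\in\mathbb R^d$. Put $\alpha_j=\langle u_j,z_j\rangle/\zeta$, $\alpha_j'=\langle u_j',z_j'\rangle/\zeta$ and $\alpha_{s+1}=0$. For $j\le s+1$, define
$$r_j=\alpha_j+\eta+\sum_{i<j}(\alpha_i-\alpha_i'+\eta).$$
For $j\le s$ this gives
$$r_{j+1}-r_j=\alpha_{j+1}-\alpha_j'+\eta. \tag{4}$$
The input is $A=(v,A_z)$, where $A_z=\zeta\,(u_1,u_1',\dots,u_s,u_s')$. The sets are
$$\begin{aligned}
\mathcal C&=\{\|z_j\|\le\zeta\text{ and }\|z_j'\|\le2\zeta\text{ for all }j\},\\
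\mathcal B&=\{\alpha_j\ge-\eta\text{ and }\|y\|\le\mu r_j\text{ for all }j\le s+1\},\\
\mathcal S_1&=(\mathcal B+\mathbb R_{\ge0}A)\cap\mathcal C,\\
\mathcal S_2&=\{|\alpha_j-\alpha_j'|\le\eta\text{ for all }j\le s\}\cap\mathcal C.
\end{aligned}$$
Translation by $A$ raises $r_1,\dots,r_s$ by $1$ and leaves $r_{s+1}$ unchanged. So a point of $\mathcal C$ lies in $\mathcal S_1$ exactly when, for some $a$,
$$0\le a\le\min_{j\le s}\alpha_j+\eta\qquad\text{and}\qquad\|y-av\|\le\rho:=\mu\min\{r_1-a,\dots,r_s-a,\,r_{s+1}\}. \tag{5}$$
Both $\mathcal S_1$ and $\mathcal S_2$ are closed and convex, and both contain $0$ and $A$.

**Lemma A.1.** *The pair is $18$-regular. If $\|v\|\le2$, then $\mathcal G(\mathcal S)\le22$.*

*Proof.* On $\mathcal S$ we have $a\le2$ and $\rho\le\mu(2s+1)\eta\le9/\sqrt m$. Bounding the contributions of $av$, $y-av$ and $z$ separately gives
$$\mathcal G(\mathcal S)\le4+9+3s\zeta\sqrt d\le22 .$$

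For regularity, first take $X\in\mathcal S_1$, with $a$ as in (5). Let $e_j=(|\alpha_j-\alpha_j'|-\eta)_+$, so that $\zeta\|e\|\le\sqrt2\operatorname{dist}(X,\mathcal S_2)$. We move $X$ into $\mathcal S$ in two steps.

If $\alpha_j'<\alpha_j-\eta$, move $z_j'$ toward $2\zeta u_j'$ until $\alpha_j'=\alpha_j-\eta$. Since $\alpha_j'<1$, this covers a fraction $e_j/(2-\alpha_j')\le e_j$ of a segment of length at most $4\zeta$. If $\alpha_j'>\alpha_j+\eta$, move toward $-2\zeta u_j'$ in the same way. The new point lies in $\mathcal S_2$, and we have moved by at most $4\zeta\|e\|$.

The $\alpha_j$ are unchanged, and every term $\alpha_i-\alpha_i'+\eta$ is now nonnegative. Hence the new value of $\rho$ is nonnegative. It has dropped by at most $\mu\sum_je_j\le\zeta\|e\|$. Moving $y$ toward $av$ by at most this amount restores (5).

Thus $\operatorname{dist}(X,\mathcal S)\le5\zeta\|e\|\le8\operatorname{dist}(X,\mathcal S_2)$ for $X\in\mathcal S_1$. For arbitrary $X$, projecting onto $\mathcal S_1$ first gives
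$$\operatorname{dist}(X,\mathcal S)\le9\big(\operatorname{dist}(X,\mathcal S_1)+\operatorname{dist}(X,\mathcal S_2)\big),$$
which implies $18$-regularity. ∎

*Proof of Theorem 2.5.* Draw $v\sim N(0,\mathrm{Id}_m/m)$, and draw the unit vectors independently and uniformly. List them as $w_1,w_2,w_3,\ldots=u_1,u_1',u_2,\dots$.

Replace the input $\mathbf Y$ by $\mathbf Y'=(v,0)+\sigma\mathbf W$. For each instance, this changes the law of the input by at most $\|A_z\|/\sigma=O(s^{-2})$ in total variation. The new input is independent of the $w_i$. We define a simulated oracle that never uses $v$, and show that with high probability it gives the true answers.

*The simulation.* The $i$-th query is answered as follows.

- For a query to $\mathcal S_1$, let $k=\lceil i/2\rceil$ and $h=2k-1$. Project onto $\mathcal B_k\cap\mathcal C$, where $\mathcal B_k$ keeps only the constraints of $\mathcal B$ with $j\le k$.
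- For a query to $\mathcal S_2$, let $k=\lfloor i/2\rfloor$ and $h=2k$. Project onto $\{|\alpha_j-\alpha'_j|\le\eta\text{ for }j\le k\}\cap\mathcal C$.

In both cases the set depends only on $w_1,\dots,w_h$, and $i-1\le h\le i$. By induction, the $i$-th query and its answer are functions of $\mathbf Y'$, the algorithm's coins, and $w_1,\dots,w_h$.

*Two likely events.* Each answer lies in $\mathcal C$ and is independent of $w_{h+1},\dots,w_{2s}$. By concentration on the sphere, each coordinate $\alpha_j$ or $\alpha_j'$ belonging to one of these vectors exceeds $\eta/2$ in absolute value with probability at most $2e^{-d\eta^2/32}=2e^{-s/32}$. A union bound shows that, with probability $1-o(1)$:

**(a)** In every answer, all these coordinates are at most $\eta/2$ in absolute value.

Now condition on $\mathbf Y'$, the coins and all the $w_i$, which together determine the simulated run. Then $v$ is Gaussian with mean $\mathbf Y'_y/(1+m\sigma^2)$ and covariance at most $\mathrm{Id}/m$. With probability $1-o(1)$, this mean has norm at most $2s/\sqrt m$. In that case, any unit vector determined by the run has inner product more than $\mu$ with $v$ with probability at most $e^{-s^2/2}$. So, with probability $1-o(1)$:

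**(b)** We have $\langle x,v\rangle\le\mu\|x\|$ whenever $x$ is the $y$-part of a query minus its answer, or the $y$-part of the output.

*The simulated answers are correct.* Assume (a) and (b). For a query to $\mathcal S_2$, the answer is the projection onto a superset of $\mathcal S_2$, and by (a) it lies in $\mathcal S_2$. So it is the true projection.

Now let $Q$ be a query to $\mathcal S_1$, with answer $X$. By (a) and (4), at $X$ we have $r_k\le r_{k+1}\le\dots\le r_{s+1}$, and $\alpha_j\ge-\eta$ for all $j$. Hence $X\in\mathcal B\cap\mathcal C\subseteq\mathcal S_1$.

The origin is interior to both $\mathcal B_k$ and $\mathcal C$. So $Q-X=\theta+\theta'$, where $\theta$ and $\theta'$ are normal at $X$ to $\mathcal B_k$ and $\mathcal C$ respectively. Since $\mathcal C$ does not constrain $y$, we have $\theta_y=(Q-X)_y$.

For every $y_0$ with $\|y_0\|\le\mu$, the point $X+(y_0,A_z)$ lies in $\mathcal B_k$, because $k\le s$. This gives $\mu\|\theta_y\|+\langle\theta_z,A_z\rangle\le0$. By (b), it follows that $\langle\theta,A\rangle\le0$.

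As $\mathcal B\subseteq\mathcal B_k$, the vector $\theta$ is therefore normal at $X$ to $\mathcal B+\mathbb R_{\ge0}A$. So $Q-X$ is normal to $\mathcal S_1$ at $X$, which means that $X=\Pi_{\mathcal S_1}(Q)$.

*Conclusion.* On (a) and (b), the real run on $\mathbf Y'$ equals the simulated run. By (b), its output has squared error at least $\|v\|^2-\mu^2$. Returning to the input $\mathbf Y$, with probability $1-o(1)$ we have both $\|v\|\le2$ and squared error at least $1/2$. Hence some fixed instance with $\|v\|\le2$ has expected squared error at least $1/3$. Lemma A.1 gives the remaining claims. ∎

### A.2 Choosing a center in advance

Let $\mathcal K=\mathcal S$ and $T=T_{\kappa^2}$, which is $\frac12$-attracting by Lemma 5.5. Let $J=\lceil\log_2n\rceil$ and $\lambda_j=2^{j-J}$. For a center $p\in\mathcal S$, consider the iteration
$$\mathbf X_0=p+\lambda_0(\mathbf Y-p),\qquad\mathbf X_j=T\big(p+2(\mathbf X_{j-1}-p)\big)-b_j\quad(1\le j\le J). \tag{6}$$
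Here $b_J=0$. The offsets $b_1,\dots,b_{J-1}$ are chosen in turn so that $\mathbb E\mathbf X_j=p$ when the input is $A=p$. They depend on $p$ but not on the data.

**Lemma A.2.** *There are weights $c_j\in[1,4]$, depending only on $j$ and $J$, such that the vector $g(p):=\sum_{j<J}2c_jb_j/\lambda_j$ satisfies $\|g(p)\|\le8J\sigma\sqrt n$ and, for all $A\in\mathcal S$,*
$$\mathbb E\|\mathbf X_J-A\|^2\le2\pi J\sigma\,\mathcal G(\mathcal S)+4\sigma^2+\langle g(p),A-p\rangle .$$

*Proof.* Translate so that $p=0$, and write $\Psi_j=\Psi(\mathbf X_j,\lambda_j)$. By the choice of the offsets, (2) holds for all $j<J$. Lemma 5.4 then gives, for $1\le j\le J$,
$$\Psi(\mathbf X_j+b_j,\lambda_j)\le\Psi_{j-1}+\tfrac\pi2\sigma\,\mathcal G(\mathcal S).$$

Fix $1\le j<J$ and write $\lambda=\lambda_j$ and $\mathbb E\mathbf X_j=\lambda x$, so that $\|x\|\le\|A\|$. By (1),
$$\Psi_j\ge\|x-A\|^2+(1-\lambda)(\|A\|^2-\|x\|^2)\ge\|x-A\|^2 .$$
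Expanding the square and using this bound,
$$\begin{aligned}
\Psi_j-\Psi(\mathbf X_j+b_j,\lambda)&=2\langle b_j,A-x\rangle-\frac{\|b_j\|^2}\lambda+\frac{2(1-\lambda)}\lambda\langle b_j,A\rangle\\
&\le\lambda\Psi_j+\frac{2(1-\lambda)}\lambda\langle b_j,A\rangle .
\end{aligned}$$
Hence
$$\Psi_j\le\frac{\Psi_{j-1}+\frac\pi2\sigma\,\mathcal G(\mathcal S)}{1-\lambda_j}+\frac{2\langle b_j,A\rangle}{\lambda_j}.$$
Put $c_j=\prod_{j<i<J}(1-\lambda_i)^{-1}$, which is at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. Unrolling the recursion from $\Psi_0\le\sigma^2$, and using $b_J=0$ in the last step, gives the error bound.

Finally, consider the run with $A=0$. Since $T$ is nonexpansive and fixes $0$, and subtracting the mean does not increase the second moment, induction gives $\mathbb E\|\mathbf X_j+b_j\|^2\le\lambda_j^2\sigma^2n$. Thus $\|b_j\|\le\lambda_j\sigma\sqrt n$, which bounds $g(p)$. ∎

*Proof of Theorem 2.6.* We first assume exact computations. Let $R=\sigma n^{O(1)}$ bound the norm on $\mathcal S$, and put
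$$L=8J\sigma\sqrt n,\qquad\gamma=\sigma^2/L^2,\qquad N=\lceil R^2L^2/\sigma^4\rceil=n^{O(1)}.$$
Following [Zin03], let $p_1=\Pi_{\mathcal S}(0)$ and $p_{i+1}=\Pi_{\mathcal S}(p_i+\gamma g(p_i))$. For every $A\in\mathcal S$,
$$\|p_{i+1}-A\|^2\le\|p_i-A\|^2-2\gamma\langle g(p_i),A-p_i\rangle+\gamma^2\|g(p_i)\|^2. \tag{7}$$
Summing over $i$ gives
$$\frac1N\sum_{i\le N}\langle g(p_i),A-p_i\rangle\le\frac{R^2}{2\gamma N}+\frac{\gamma L^2}2\le\sigma^2 .$$
The hint is $p_i$ together with its offsets, for a uniformly random $i\in[N]$. By Lemma A.2, the iteration (6) then has expected error at most $2\pi J\sigma\,\mathcal G(\mathcal S)+5\sigma^2$.

To implement this, fix an accuracy $\xi=\sigma n^{-C}$ for a large constant $C$, and make three replacements.

- Replace $\Pi_{\mathcal S}$ by $O(\kappa^2\log n)$ rounds of $P$. This map is nonexpansive and fixes $\mathcal S$, so (7) still holds for the computed centers and the computed values of $g$. By Fact B.2, each computed center is within $\xi$ of $\mathcal S$ in root mean square.
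- Evaluate $T$ to root mean square accuracy $\xi$. By Fact B.3, this takes $O(\kappa\log(\kappa n))$ rounds.
- Estimate each offset by an average over $n^{O(1)}$ fresh simulated noise vectors, again to root mean square accuracy $\xi$.

Compare the run of (6) from a computed center with the exact run from its projection onto $\mathcal S$. Each of the $J$ steps is $O(1)$-Lipschitz in the iterate, the center and the offset. So the offsets, the vector $g$ and the output all differ by at most $2^{O(J)}\xi=n^{O(1)}\xi$ in root mean square. For large $C$, this adds $O(\sigma^2)$ to the average of $\langle g(p_i),A-p_i\rangle$ and $O(\sigma)$ to the root mean square error.

The preprocessing takes $\kappa^2n^{O(1)}$ rounds, and each release takes $J$ evaluations of $T$. ∎

## B Background

**Fact B.1 (Maurey–Pisier [Pis86]).** *If $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and $\mathcal K$ is compact, then*
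$$\mathbb E\sup_{X\in\mathcal K}\langle F(\mathbf W)-\mathbb EF(\mathbf W),X\rangle\le\tfrac\pi2L\,\mathcal G(\mathcal K).$$

*Proof.* By mollification we may assume that $F$ is smooth. Let $H(Z)=\sup_{X\in\mathcal K}\langle Z,X\rangle$, which is convex and positively homogeneous. Let $\mathbf W'$ be an independent copy of $\mathbf W$, and put $\mathbf W_\phi=\mathbf W\sin\phi+\mathbf W'\cos\phi$. For every $\phi$, the pair $(\mathbf W_\phi,\frac{d}{d\phi}\mathbf W_\phi)$ has the law of $(\mathbf W,\mathbf W')$. Integrating over $\phi\in[0,\pi/2]$ and applying Jensen's inequality twice gives
$$\mathbb EH(F(\mathbf W)-\mathbb EF(\mathbf W))\le\mathbb EH(F(\mathbf W)-F(\mathbf W'))\le\tfrac\pi2\,\mathbb EH(DF(\mathbf W)\mathbf W').$$
If $D$ is a fixed matrix of operator norm at most $L$, then $L\mathbf W'$ has the law of $D\mathbf W'$ plus an independent centered Gaussian vector. By Jensen's inequality again, $\mathbb EH(D\mathbf W')\le L\,\mathcal G(\mathcal K)$. ∎

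**Fact B.2 (Regularity and linear convergence).** *If the family is $\kappa$-regular, then $\operatorname{dist}(P(X),\mathcal S)^2\le(1-\kappa^{-2})\operatorname{dist}(X,\mathcal S)^2$ for all $X$. Conversely, if $c\in(0,1)$ and $\operatorname{dist}(P(X),\mathcal S)\le c\operatorname{dist}(X,\mathcal S)$ for all $X$, then the family is $(1-c)^{-1}$-regular.*

*Proof.* The first claim is Lemma 5.5 with $\mathcal K=\mathcal S$ and $A=\Pi_{\mathcal S}(X)$. The second follows from $(1-c)\operatorname{dist}(X,\mathcal S)\le\|X-P(X)\|\le\sqrt{2f(X)}$. ∎

**Fact B.3 (Accelerated gradient descent [Nes04]).** *Consider a $1$-strongly convex function with $(1+\tau)$-Lipschitz gradient and minimizer $Z$, and let $\xi\in(0,1)$. Starting from $X$, one can find a point within $\xi\|X-Z\|$ of $Z$ using $O\big(\sqrt{1+\tau}\,\log((2+\tau)/\xi)\big)$ gradient evaluations.*
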